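\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,mathtools,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mP}{\mathbf{P}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of the Communication Lower Bound for\\ Personalized Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the lower bound of Hanzely, Hanzely, Horv\'ath and Richt\'arik~\cite{hhhr} on the communication complexity of personalized federated learning. Its original proof finds the minimizer of a hard instance through a matrix recursion, with case distinctions and computer algebra. We give a proof that can be checked by hand: we write the minimizer down first, and then choose a linear term that makes it optimal. One finite-dimensional construction covers every number of clients $n\geq2$ and every parameter regime, and it yields the constants of the original statement.
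\end{abstract}

\section{Introduction}

In federated learning (FL)~\cite{mcmahan}, $n$ clients train on data that stay on their own devices, and the scarce resource is communication. Client $i$ holds a loss $f_i:\R^d\to\R$, and the classical goal is a single model that minimizes $\frac1n\sum_i f_i$.

A single model may serve poorly when the clients' data differ. The mixing objective of Hanzely and Richt\'arik~\cite{mixture} therefore gives each client its own model and charges for disagreement:
\begin{equation}\label{eq:main}
\min_{x=[x_1,\dots,x_n]\in\R^{nd}}\left\{F(x)\eqdef\frac1n\sum_{i=1}^n f_i(x_i)+\frac{\lambda}{2n}\sum_{i=1}^n\|x_i-\bar x\|^2\right\},
\qquad \bar x\eqdef\frac1n\sum_{i=1}^n x_i .
\end{equation}
Throughout, each $f_i$ is $L$-smooth and $\mu$-strongly convex, and $x^\star$ is the unique minimizer of $F$.

The main theorem of~\cite{hhhr} shows that solving~\eqref{eq:main} to accuracy $\varepsilon$ takes $\Omega\big(\sqrt{\min\{L,\lambda\}/\mu}\,\log\frac1\varepsilon\big)$ communication rounds, which the accelerated methods of that paper match. The hard instance is Nesterov's tridiagonal quadratic~\cite{nesterov}, divided between two groups of clients as in~\cite{arjevani,scaman}. Most of the proof goes into computing $x^\star$, because the two groups have different optimal models and these are coupled by the penalty. We show that this computation can be avoided.

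\section{Contributions}

We reprove Theorem~3.1 of~\cite{hhhr} using only elementary linear algebra. We keep the divided quadratic and make three changes.

\medskip
\noindent$\bullet$ We \emph{prescribe the minimizer}. If $f_i(y)=\frac12y^\top\mA_iy-b^\top y$ with the same $b$ for all clients, then optimality reads $(\mA_i+\lambda\mI)x_i^\star=b+\lambda\bar x^\star$. The right-hand side does not depend on $i$. We take it to be a geometric sequence and read off $b$ afterwards.

\medskip
\noindent$\bullet$ We \emph{impose no boundary condition}. The resulting $b$ is supported on the first and the last coordinate. An algorithm may then uncover coordinates from both ends, but this costs only a constant factor in the bound.

\medskip
\noindent$\bullet$ We \emph{bound the error of the average model}. Away from the two ends, $\bar x^\star$ is exactly geometric, and its ratio is given by one scalar equation.

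\medskip
Table~\ref{tbl:compare} compares the two proofs. Appendix~\ref{sec:related} gives the sources of the ideas we borrow.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
{\bf Step} & {\bf Proof in~\cite{hhhr}} & {\bf This proof}\\
\hline\hline
Even and odd $n$ & two constructions & one construction\\ \hline
$L\geq\lambda+\mu$ and $L<\lambda+\mu$ & two parameter choices & one choice\\ \hline
Finding $x^\star$ & eigenvector of a $2\times2$ recursion & prescribed, checked by $\mP^2=\mP$\\ \hline
Last coordinate & tuned coefficient, sign by computer algebra & no adjustment\\ \hline
Estimating the rate & computer algebra & one chain of inequalities\\ \hline
Dimension & sufficiently large & $8(k+2)$ for $k$ iterations\\ \hline
\end{tabular}
\caption{The two proofs of Theorem~\ref{thm:lb}.}
\label{tbl:compare}
\end{table}

\section{Lower complexity bounds}

We use the oracle model of~\cite{hhhr}. Each iteration is either a communication round or a local call. In a local call at $x$, every client $i$ receives
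\[
\mathrm{Loc}(x,i)=\{\nabla f_i(x_i),\ \prox_{\beta_if_i}(x_i)\},
\qquad
\prox_{\beta f}(y)\eqdef\argmin_z\left\{\beta f(z)+\tfrac12\|z-y\|^2\right\},
\]
for a $\beta_i\geq0$ of its choice.\footnote{This is the proximal oracle of~\cite{hhhr}. The other two oracles of that paper are covered as well. The gradient oracle returns less. The summand gradient oracle coincides with the gradient oracle when all summands of $f_i$ are taken equal to $f_i$.} A client may form linear combinations of the vectors it has seen.

\begin{assumption}\label{as:oracle}
The iterates satisfy $x_i^t\in S_i^t$ for all $i$ and $t$, where $S_i^0=\Span(x_i^0)$ and
\[
S_i^{t+1}=
\begin{cases}
\Span\big(S_i^t,\mathrm{Loc}(x^t,i)\big)&\text{if iteration $t$ is a local call,}\\
\Span\big(S_1^t,\dots,S_n^t\big)&\text{if iteration $t$ is a communication round.}
\end{cases}
\]
\end{assumption}

\subsection{Lower bound on the communication}

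Let $C(k)$ count the communication rounds among iterations $0,\dots,k-1$, and write $a_+\eqdef\max\{a,0\}$.

\begin{theorem}[{\cite[Theorem~3.1]{hhhr}}]\label{thm:lb}
Let $n\geq2$, $k\geq0$, $L\geq\mu>0$ and $\lambda\geq\mu$. Put
\[
\sigma\eqdef\max\left\{\sqrt{\tfrac{\mu}{\lambda}},\sqrt{\tfrac{\mu}{L-\mu}}\right\},
\]
with $\sigma=\infty$ if $L=\mu$. In dimension $d=8(k+2)$ there are $L$-smooth, $\mu$-strongly convex quadratics $f_1,\dots,f_n$ with $x^\star\neq0$ such that every algorithm that starts at $x^0=0$ and obeys Assumption~\ref{as:oracle} has
\begin{equation}\label{eq:lb}
\|x^k-x^\star\|^2\geq\tfrac14\,(1-10\sigma)_+^{C(k)+1}\,\|x^0-x^\star\|^2 .
\end{equation}
\end{theorem}

The complete proof is in Appendix~\ref{sec:proof}.

\begin{remark}
The statement spells out three conventions that are implicit in~\cite{hhhr}. First, $x^0\neq x^\star$, since otherwise the inequality is trivial. Second, $n\geq2$, since a single client converges without communicating. Third, a negative base is read as zero. Otherwise, for $\lambda=\mu$, an algorithm that communicates once and stays at $x^0$ would violate the bound.
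\end{remark}

\subsection{Lower bound on the local computation}

In~\cite{hhhr}, the hard instance also supplies the lower bound on the number of proximal calls. So does ours: \eqref{eq:lb} remains true with $C(k)$ replaced by the number $k-C(k)$ of local calls (see Remark~\ref{rem:local}).

\appendix

\section{Table of notation}

\begin{center}\small
\begin{tabular}{|c|l|}
\hline
$e_1,\dots,e_d$ & Standard basis of $\R^d$ ($j$ indexes coordinates, $i$ indexes clients)\\
$M$ & Size $\lfloor n/2\rfloor$ of each of the two groups of clients\\
$\mP_i,\ \mA_i$ & Projection and Hessian of client $i$\\
$w,\ q$ & Geometric vector and its ratio\\
$b$ & Linear term shared by all clients\\
$E_r$ & Vectors supported on the first $r$ and the last $r$ coordinates\\
\hline
\end{tabular}
\end{center}

\section{Proof of Theorem~\ref{thm:lb}}\label{sec:proof}

If $\sigma\geq\frac1{10}$, the right-hand side of~\eqref{eq:lb} is zero and $f_i(y)=\frac\mu2\|y-e_1\|^2$ will do. Assume then that $\sigma<\frac1{10}$, so that $L>\mu$. We build an instance on which the middle coordinates of $\bar x^\star$ decay slowly, while those of $\bar x^k$ are zero.

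Consider the matrices
\[
\frac12\sum_{\substack{1\leq j<d\\ j\text{ odd}}}(e_j-e_{j+1})(e_j-e_{j+1})^\top
\qquad\text{and}\qquad
\frac12\sum_{\substack{1\leq j<d\\ j\text{ even}}}(e_j-e_{j+1})(e_j-e_{j+1})^\top .
\]
Let $\mP_i$ be the first matrix for $M\eqdef\lfloor n/2\rfloor$ clients, the second for $M$ other clients, and zero for the remaining client, if there is one. Within each sum the vectors $(e_j-e_{j+1})/\sqrt2$ are orthonormal, so every $\mP_i$ is a tridiagonal orthogonal projection. Hence, for any $b\in\R^d$, the functions
\[
f_i(y)\eqdef\tfrac12y^\top\mA_iy-b^\top y,\qquad \mA_i\eqdef\mu\mI+(L-\mu)\mP_i,
\]
are $L$-smooth and $\mu$-strongly convex. Define $\tau,q\in(0,1)$ and $w\in\R^d$ by
\begin{equation}\label{eq:q}
\tau\eqdef\frac{L-\mu}{L+\lambda},\qquad
\frac{(1-q)^2}{q}=\frac{2n}{M}\cdot\frac{\mu}{\lambda\tau},\qquad
w\eqdef(q,q^2,\dots,q^d).
\end{equation}
Such a $q$ exists because $(1-q)^2/q$ takes every positive value on $(0,1)$. Finally, set
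\[
x_i^\star\eqdef(\mI-\tau\mP_i)w,\qquad b\eqdef(\lambda+\mu)w-\lambda\bar x^\star .
\]

\begin{lemma}\label{lem:opt}
The point $x^\star$ minimizes $F$, and $0<\|x^\star\|^2\leq n\|w\|^2$. For $1<j<d$ we have $(\bar x^\star)_j=(1+\frac\mu\lambda)q^j$ and $b_j=0$.
\end{lemma}

\begin{proof}
Since $\mP_i^2=\mP_i$,
\[
(\mA_i+\lambda\mI)(\mI-\tau\mP_i)=(\lambda+\mu)\mI+\big(L-\mu-\tau(L+\lambda)\big)\mP_i=(\lambda+\mu)\mI .
\]
Therefore $n\nabla_{x_i}F(x^\star)=(\mA_i+\lambda\mI)x_i^\star-b-\lambda\bar x^\star=0$, and $x^\star$ is the minimizer. The symmetric matrix $\mI-\tau\mP_i$ has its eigenvalues in $(0,1]$, so $0<\|x_i^\star\|\leq\|w\|$. For $1<j<d$, \eqref{eq:q} gives
\[
(\bar x^\star)_j
=q^j-\frac{\tau M}{2n}\big(2q^j-q^{j-1}-q^{j+1}\big)
=\Big(1+\frac{\tau M}{2n}\cdot\frac{(1-q)^2}{q}\Big)q^j
=\Big(1+\frac\mu\lambda\Big)q^j ,
\]
and so $b_j=0$.
\end{proof}

Let $E_r\eqdef\Span\{e_j: j\leq r\text{ or }j>d-r\}$. The next lemma says that a communication round uncovers at most one new coordinate at each end.

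\begin{lemma}\label{lem:support}
If $x^0=0$ and Assumption~\ref{as:oracle} holds, then $x_i^t\in E_{C(t)+2}$ for all $i$ and $t$.
\end{lemma}

\begin{proof}
For $r\geq1$ put $V_i^r\eqdef E_r+\mP_iE_r$. As $\mP_i$ is tridiagonal, $E_r\subseteq V_i^r\subseteq E_{r+1}$. The subspace $V_i^r$ contains $b$, because $b\in E_1$ by Lemma~\ref{lem:opt}. It is invariant under $\mP_i$ because $\mP_i^2=\mP_i$, and hence also under $\mA_i$ and $(\mI+\beta\mA_i)^{-1}$ for $\beta\geq0$. So for $y\in V_i^r$, both
\[
\nabla f_i(y)=\mA_iy-b\qquad\text{and}\qquad\prox_{\beta f_i}(y)=(\mI+\beta\mA_i)^{-1}(y+\beta b)
\]
lie in $V_i^r$. Thus, if $S_i^t\subseteq V_i^r$ for all $i$, a local call gives $S_i^{t+1}\subseteq V_i^r$, and a communication round gives $S_i^{t+1}\subseteq E_{r+1}\subseteq V_i^{r+1}$. Since $S_i^0=\{0\}$, induction yields $S_i^t\subseteq V_i^{C(t)+1}\subseteq E_{C(t)+2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
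Let $r\eqdef C(k)+2\leq d/8$. For $r<j\leq d-r$, Lemma~\ref{lem:support} gives $(\bar x^k)_j=0$ and Lemma~\ref{lem:opt} gives $(\bar x^\star)_j\geq q^j$. By convexity of the squared norm,
\begin{equation}\label{eq:tail}
\|x^k-x^\star\|^2
\geq n\|\bar x^k-\bar x^\star\|^2
\geq nq^{2r}\sum_{j=1}^{d-2r}q^{2j}
\geq\tfrac34q^{2r}\,n\|w\|^2
\geq\tfrac34q^{2r}\|x^0-x^\star\|^2 .
\end{equation}
The third inequality holds because $d-2r\geq\frac34d$ and the terms $q^{2j}$ decrease. The last one is the norm bound in Lemma~\ref{lem:opt}.

To estimate $q$, we use~\eqref{eq:q} and $n\leq3M$:
\[
(1-q)^2\leq\frac{6\mu}{\lambda\tau}
=6\Big(\frac\mu\lambda+\frac{\mu}{L-\mu}+\frac\mu\lambda\cdot\frac{\mu}{L-\mu}\Big)
\leq6(2\sigma^2+\sigma^4)\leq16\sigma^2 .
\]
Hence $q\geq1-4\sigma\geq\frac35$, so that $q^2\geq\frac13$ and $q^2\geq1-8\sigma\geq1-10\sigma$. Therefore
\[
\tfrac34q^{2r}=\tfrac34q^2\cdot(q^2)^{C(k)+1}\geq\tfrac14(1-10\sigma)^{C(k)+1},
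\]
and~\eqref{eq:tail} gives~\eqref{eq:lb}.
\end{proof}

\begin{remark}\label{rem:local}
A local call at a point of $E_r$ returns vectors in $V_i^r\subseteq E_{r+1}$. A communication round stays in $E_r$ if all the $S_i^t$ lie there. Hence $x_i^k\in E_{k-C(k)+1}$, and the proof above also applies with $k-C(k)$ in place of $C(k)$.
\end{remark}

\begin{remark}
Inequality~\eqref{eq:tail} holds for all $L>\mu>0$ and $\lambda>0$, since the size of $\sigma$ matters only in the final estimate. For even $n$, \eqref{eq:q} gives $q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ with $\kappa=\frac{L(\lambda+\mu)}{\mu(\lambda+L)}$. As $\lambda\to\infty$, this tends to the ratio in Nesterov's classical bound, where $\kappa=L/\mu$.
\end{remark}

\section{Related work on the lower bound}\label{sec:related}

\paragraph{Sources of the construction.}
The theorem, the oracle model and the use of a divided quadratic for~\eqref{eq:main} are due to~\cite{hhhr}, which is the closest earlier work. The tridiagonal quadratic with a geometric minimizer, and the counting of zero coordinates, come from Nesterov~\cite{nesterov}. Arjevani and Shamir~\cite{arjevani} and Scaman et al.~\cite{scaman} divide its odd and even terms between two groups of machines, and Lemma~\ref{lem:support} is a two-ended form of their argument. Projections assigned to two groups of nodes also appear in~\cite{obzherin}. Leftover machines receive a multiple of the identity as their Hessian in~\cite{scaman,woodworth}.

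Fitting a hard instance to a prescribed solution has been done for other problem classes; see~\cite{drori} and~\cite[Appendix~B.6]{saddle}. Our formula for $x_i^\star$ was suggested by the relation $x_i^\star=\bar x^\star-\frac1\lambda\nabla f_i(x_i^\star)$ of~\cite{mixture}. That relation reflects the equivalence of~\eqref{eq:main} with the Moreau envelope formulation of~\cite{dinh}, which is noted in~\cite{unified}. What we add is the shared linear term, chosen after the minimizer and left free at both ends, together with the estimate through the average model.

\paragraph{Later lower bounds.}
Sadiev et al.~\cite{sadiev} extend the bound of~\cite{hhhr} to decentralized networks, and Borodich et al.~\cite{borodich} extend it to saddle point problems. Their theorems are stated up to unspecified constants, for a graph chosen as part of the hard instance. Hanzely, Zhao and Kolar~\cite{unified} give lower bounds for a wider class of personalized objectives and refer to~\cite{hhhr} for~\eqref{eq:main}. We do not treat these extensions, and we know of no earlier simplification of the proof of Theorem~\ref{thm:lb}.

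\end{document}
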